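# Convexity is undecidable for neural codes with four maximal codewords

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many maximal codewords can a neural code have before its convexity becomes hard to recognize? A code with at most three is realizable by convex open sets exactly when it has no local obstructions. An example of Lienkaemper, Shiu, and Woodstock shows that this criterion fails for four. We prove that no algorithm can replace it: open convexity is undecidable for good-cover codes with exactly four maximal codewords, when the number of neurons is unrestricted. More precisely, we sort codes with four maximal codewords by how those codewords intersect. For eight patterns up to relabeling, including that of the original example, convexity is undecidable. For every other pattern, it is equivalent to the absence of local obstructions. We also disprove Jeffs's conjecture that local obstructions and wheels account for all non-convex codes with at most four maximal codewords.

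**Keywords:** neural code, convex, good cover, local obstruction, undecidability

**MSC codes:** 52A15, 05E45, 03D35, 92C20

## 1 Introduction

A place cell is active while an animal occupies a particular, roughly convex, part of its surroundings. Recording which cells are active together produces a neural code. The basic mathematical problem is to recognize the *convex* codes, meaning those produced by convex open sets in some Euclidean space.

Local obstructions give a topological reason for a code to be non-convex [5, 6]. Lienkaemper, Shiu, and Woodstock showed that there are other reasons [12, Theorem 3.1]. Their code has four maximal codewords and is realized by a good cover, so it has no local obstructions, yet it is not convex. Johnston, Shiu, and Spinner proved that this cannot happen with three maximal codewords [10].

Further obstructions have since come from collapsibility [3], convex union representability [9], sunflowers [7], and wheels [15]. When the number of maximal codewords is unbounded, recognizing convex codes is $\exists\mathbb R$-hard [11], and recognizing good-cover codes is undecidable [3]. Convexity in the plane is decidable [2]. With only four maximal codewords, the good-cover property is easy to check, and a simple description of convexity has been expected as well.

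**Question 1.1.** Is there an algorithm that tests convexity of codes with four maximal codewords?

**Question 1.2.** For which intersection patterns of four maximal codewords do local obstructions characterize convexity?

**Question 1.3.** Is every code with four maximal codewords, no local obstructions, and no wheels convex?

Jeffs conjectured a positive answer to Question 1.3 [1, Conjecture 1.1]. The closest work to ours is that of Ahmed *et al.* [1]. They showed that local obstructions suffice for 15 of the 20 possible nerves of the maximal codewords, and they proved the conjecture for minimal codes with one further nerve.

Our main result answers Question 1.1 negatively. From a two-counter machine we construct a good-cover code with four maximal codewords that is convex if and only if the machine halts (Theorem 3.1). The counterexample in [12] escapes local obstructions. It follows from our theorem that *every* algorithmically checkable family of obstructions is escaped by a non-convex good-cover code with the same intersection pattern (Corollary 3.2). By [10], the number four is best possible.

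We answer Question 1.2 completely. Theorem 3.1 applies to eight patterns, and local obstructions suffice for all the others (Theorem 5.1). Finally, the answer to Question 1.3 is negative, already on six neurons (Corollary 5.3 and Example 5.4).

## 2 Background

### 2.1 Neural codes and local obstructions

A *code* $\mathcal C$ is a family of subsets (*codewords*) of a finite set of neurons. We always assume $\emptyset\in\mathcal C$. Sets $U_i\subseteq\mathbb R^d$ *realize* $\mathcal C$ if the codewords are exactly the sets $\{i: x\in U_i\}$ for $x\in\mathbb R^d$. The code is *convex* if the $U_i$ can be chosen convex and open. It is a *good-cover code* if they can be chosen open with all nonempty intersections contractible.

Let $\Delta(\mathcal C)$ be the simplicial complex of all subsets of codewords. A nonempty intersection of maximal codewords is *mandatory* if its link in $\Delta(\mathcal C)$ is not contractible. The code has *no local obstructions* if it contains every mandatory set; this agrees with the original definition by [5].

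**Proposition 2.1** (Known results).

1. A convex code has no local obstructions [6].
2. A code is a good-cover code if and only if it has no local obstructions [3].
3. A code containing all intersections of its maximal codewords is convex [4, Theorem 1.2].
4. If $\mathcal C$ is convex and $\mathcal C\subseteq\mathcal D\subseteq\Delta(\mathcal C)$, then $\mathcal D$ is convex [4, Theorem 1.3].
5. A code with at most three maximal codewords and no local obstructions is convex [10, Theorem 1.1].

### 2.2 Patterns of four maximal codewords

Suppose that the maximal codewords of $\mathcal C$ are $M_1,\dots,M_4$. We write subsets of $[4]=\{1,2,3,4\}$ as strings and put $M_S=\bigcap_{j\in S}M_j$.

**Definition 2.2.** The *pattern* $\mathcal P$ of $\mathcal C$ is the family of sets $\{j:\sigma\subseteq M_j\}$, where $\sigma$ runs over the nonempty faces of $\Delta(\mathcal C)$. For $S\in\mathcal P$ with $|S|\ge2$, let $\Gamma_S$ be the simplicial complex generated by the members of $\mathcal P$ properly contained in $S$. We call $S$ *optional* if $\Gamma_S$ is contractible. The pattern is *wild* if it contains at least five pairs and has an optional member. Otherwise it is *tame*.

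A pattern contains the singletons and is closed under nonempty intersections. The map $S\mapsto M_S$ is a bijection from $\mathcal P$ to the nonempty intersections of maximal codewords. By the nerve lemma, the link of $M_S$ is homotopy equivalent to $\Gamma_S$ (see [12, Section 5]). Hence $\mathcal C$ has no local obstructions if and only if $M_S\in\mathcal C$ for every non-optional $S\in\mathcal P$. A pair is never optional, and a triple is optional exactly when precisely two of its pairs lie in $\mathcal P$.

**Lemma 2.3.** *After relabeling, a wild pattern contains $12,23,14,24,34$, does not contain $134$, and falls into one of the following cases. In each case $S_0$ is optional.*

| Case | Also in $\mathcal P$ | Not in $\mathcal P$ | $S_0$ | Facets of $\Gamma_{S_0}$ |
|---|---|---|---|---|
| I | $123$ | $13$ | $123$ | $12,\ 23$ |
| II | $13,123,124,234,1234$ | | $1234$ | $123,\ 124,\ 234$ |
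| III | $124,234,1234$ | $13,123$ | $1234$ | $124,\ 234$ |

*Proof.* If all six pairs are present, no triple is optional, so $1234$ is. The Euler characteristic of $\Gamma_{1234}$ then forces exactly three triples, which is Case II.

Otherwise, let $13$ be the only missing pair. At most one of $123$ and $134$ is present, and if one is, we are in Case I. If neither is, then again no triple is optional, and the Euler characteristic gives Case III. In all cases $\Gamma_{S_0}$ is a cone with apex $2$. ∎

In Case I, each of $124$, $234$, and $1234$ may be present or absent. This gives eight wild patterns in total, up to relabeling.

**Example 2.4.** The non-convex good-cover code of [12] is
$$\{\mathbf{123},\mathbf{134},\mathbf{145},\mathbf{2345},13,14,23,34,45,3,4,\emptyset\}.$$
Number its maximal codewords in the order shown. Its pattern is wild: it falls into Case I, with $124$ and $234$ present and $1234$ absent.

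## 3 Good-cover codes whose convexity is undecidable

A *two-counter machine* has finitely many states and two counters with values in $\mathbb Z_{\ge0}$, both initially zero. In each non-halting state it either increments a counter, or tests a counter for zero and decrements it if it is positive. The next state depends on the current state and the outcome of the test. Halting of these machines is undecidable [14].

**Theorem 3.1.** *Let $\mathcal P$ be a wild pattern. From a two-counter machine $\mathsf M$ one can compute a code $\mathcal C_{\mathsf M}$, with four maximal codewords and pattern $\mathcal P$, such that:*

1. *$\mathcal C_{\mathsf M}$ is a good-cover code, and it omits exactly one intersection of maximal codewords;*
2. *$\mathcal C_{\mathsf M}$ is convex if and only if $\mathsf M$ halts.*

**Corollary 3.2.** *Let $\mathcal P$ be wild, and let $\mathcal O$ be a recursively enumerable set of non-convex codes. Then some non-convex good-cover code with pattern $\mathcal P$ lies outside $\mathcal O$.*

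*Proof.* Otherwise the non-halting machines would be those with $\mathcal C_{\mathsf M}\in\mathcal O$. They could then be enumerated, and halting would be decidable. ∎

The proof of Theorem 3.1 takes place in the three-dimensional affine space $\mathbb A=\{x\in\mathbb R^4:\sum x_j=1\}$. The unit vector $e_j$ will be a point with codeword $M_j$. Any vector with positive coordinate sum stands for its multiple in $\mathbb A$, so positive linear combinations of vectors represent convex combinations of points. We write $[v_1,\dots,v_k]$ for the convex hull of points, and $K^\varepsilon$ for the open $\varepsilon$-neighborhood of $K$ in $\mathbb A$.

### 3.1 Two lemmas on convex open sets

The first lemma and its proof are essentially [12, Lemma 3.2]. That the argument needs only the hypothesis below is also recorded in [13, Lemma 4.2].

**Lemma 3.3.** *If $Y,A,A'$ are convex open sets with $Y\cap A=Y\cap A'\ne\emptyset$, then $Y\cap\operatorname{conv}(A\cup A')=Y\cap A$.*

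*Proof.* Put $Z=Y\cap A$ and fix $z\in Z$. Suppose that $y\in Y\setminus Z$ lies on $[a,a']$, with $a\in A$ and $a'\in A'$. Let $x=(1-\lambda)z+\lambda y$ be the first point outside $Z$ on the segment from $z$ to $y$. It lies between
$$a_\lambda=(1-\lambda)z+\lambda a\in A\quad\text{and}\quad a'_\lambda=(1-\lambda)z+\lambda a'\in A'.$$
The point $x$ belongs to $Y$ and to the closures of $A$ and $A'$. For small $\eta>0$, both $(1-\eta)x+\eta a_\lambda$ and $(1-\eta)x+\eta a'_\lambda$ therefore belong to $Z$. As $x$ lies between them, $x\in Z$, a contradiction. ∎

The second lemma constructs such triples with $A$ and $A'$ as thin as we like.

**Lemma 3.4.** *Let $v,f,f'\in\mathbb A$ be non-collinear. Let $K$ be a compact set strictly on one side of their plane, and let $D\supseteq K\cup\{v\}$ be convex. For every $\varepsilon>0$ there are convex open sets $Y,A,A'$ with*
$$K\cup\{v\}\subseteq Y\subseteq D^\varepsilon,\qquad [v,f]\subseteq A\subseteq[v,f]^\varepsilon,\qquad [v,f']\subseteq A'\subseteq[v,f']^\varepsilon,$$
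*and $Y\cap A=Y\cap A'\subseteq\{v\}^\varepsilon$.*

*Proof.* Choose interior points $g$ of $[v,f]$ and $g'$ of $[v,f']$ inside $\{v\}^\varepsilon$. Tilting the plane slightly about the line $gg'$ gives an open half-space $H$ containing $K$ and $v$, whose closure meets $[v,f,f']$ exactly in $[v,g,g']$. By compactness, $Z=H\cap[v,f,f']^\eta$ lies in $\{v\}^\varepsilon$ for some $\eta\in(0,\varepsilon)$. Put
$$Y=H\cap D^\varepsilon,\qquad A=\operatorname{conv}(Z\cup\{f\}^\eta),\qquad A'=\operatorname{conv}(Z\cup\{f'\}^\eta).$$
All three sets contain $Z$, and $A,A'\subseteq[v,f,f']^\eta$. Hence $Y\cap A=Y\cap A'=Z$. The other inclusions follow from $v\in Z\subseteq\{v\}^\varepsilon$. ∎

### 3.2 Codes defined by inclusions

A *term* is built from variables using $\wedge$ and $\vee$. When convex sets are assigned to the variables, $\wedge$ is evaluated as intersection and $\vee$ as the convex hull of the union. Both operations are monotone and preserve openness and compactness.

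**Lemma 3.5.** *Terms commute with intersections of decreasing sequences of compact convex sets. Consequently, suppose each variable $X$ is given a compact convex value $\bar X$, and an open set contains the resulting value of a term. Then there is an $\varepsilon>0$ such that the open set contains the value of that term whenever $X\subseteq\bar X^\varepsilon$ for all $X$.*

*Proof.* The first statement is clear for $\wedge$. For $\vee$, write a point as a convex combination of points from the two sets at each stage, and pass to a convergent subsequence. For the second statement, apply the first to closed $1/n$-neighborhoods and use compactness. ∎

Each variable will have a *type*, which is a subset of $[4]$. Types extend to terms by reading $\wedge$ as intersection and $\vee$ as union. A *system* consists of finitely many variables and finitely many *conditions*
$$F\subseteq X_1\cup\dots\cup X_k,$$
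where $F$ is a term and the $X_i$ are variables. Its *nodes* are the variables and all subterms of the left sides. In all our systems, every node has nonempty type, every singleton is the type of a variable, and the type on the left of each condition is contained in the union of the types on the right.

A *solution* assigns convex open subsets of $\mathbb A$ to the variables so that:

- **(S1)** a variable of type $S$ contains $e_j$ for all $j\in S$;
- **(S2)** all conditions hold;
- **(S3)** nodes whose types have no common element have no common point.

Property (S1) passes from variables to all terms.

The *code of the system* has the nodes as its neurons. Let $M_j$ be the set of nodes whose type contains $j$. A set $c$ of nodes is a codeword if it lies in some $M_j$ and obeys these rules:

- a node $F\wedge F'$ belongs to $c$ if both $F$ and $F'$ do;
- a node $F\vee F'$ belongs to $c$ if $F$ or $F'$ does;
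- if $c$ contains the left side of a condition, it contains a variable from the right side.

Our assumptions ensure that the maximal codewords are exactly $M_1,\dots,M_4$.

**Lemma 3.6.** *The code of a system is convex if and only if the system has a solution.*

*Proof.* Given a solution, intersect the values of all nodes with a large open ball. By (S2) and (S3), these sets realize a subcode. By (S1), the codeword at $e_j$ contains $M_j$, so it equals $M_j$. Now apply Proposition 2.1(4).

Conversely, take a convex realization and points $p_j$ with codewords $M_j$. Pull it back along $x\mapsto\sum x_jp_j$ to get convex open sets $U_F\subseteq\mathbb A$, one for each node $F$. Give each variable $X$ the value $U_X$, so that (S1) holds. By the first two rules and induction, the value of each node $F$ lies in $U_F$. The third rule now gives (S2). Since each codeword lies in some $M_j$, we also get (S3). ∎

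### 3.3 The construction

Fix a wild pattern $\mathcal P$, labeled as in Lemma 2.3. Begin with a variable $N_S$ of type $S$ for each $S\in\mathcal P$, and write $P=N_{24}$. We use three gadgets, with fresh variables at each use.

**Step.** The input is a term $F$ of type $i\in\{2,4\}$ and an index $j$ with $\{i,j\}\in\{23,24\}$. Add variables $B,B'$ of types $i,ij$, and the conditions
$$F\subseteq B,\qquad F\vee N_{ij}\subseteq B\cup B'.$$
The output is $\operatorname{step}_j(F)=B\wedge B'$, of type $i$.

**Trace.** The input is a term $F$ of type $24$ and an index $i\in\{2,4\}$. Add variables $Z,Y,A,A'$ of types $i,24,1i,3i$, and the conditions
$$Y\wedge A\subseteq A',\qquad Y\wedge A'\subseteq A,\qquad Y\wedge A\subseteq Z,\qquad F\subseteq Z\cup Y.$$
The output is $\operatorname{tr}_i(F)=Z$, of type $i$.

**Barrier.** The input $(K;F,F')$ consists of a term $K$ of type $4$ and terms $F,F'$ of type $2$. Add variables $Y,A,A'$ of types $24,2,2$, and the conditions
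$$Y\wedge A\subseteq A',\qquad Y\wedge A'\subseteq A,\qquad K\subseteq Y,\qquad F\subseteq A,\qquad F'\subseteq A'.$$

**Lemma 3.7.** *In every solution, the gadgets have these properties.*

1. *If $f\in F$, then $f+\lambda e_j\in\operatorname{step}_j(F)$ for some $\lambda>0$.*
2. *$F\cap[e_1,e_3,e_i]\subseteq\operatorname{tr}_i(F)$.*
3. *For a barrier, $K\cap\operatorname{conv}(F\cup F')=\emptyset$.*

*Proof.* (1) The open sets $B\ni f$ and $B'\ni e_j$ cover the segment $[f,e_j]$, so they share an interior point of it. (This connectedness argument is used in [12] and developed as order-forcing in [8].)

(2) We have $e_i\in Y\cap A=Y\cap A'$ and $[e_1,e_3,e_i]\subseteq\operatorname{conv}(A\cup A')$. By Lemma 3.3, every point of this triangle that lies in $Y$ lies in $Y\cap A\subseteq Z$. Now use $F\subseteq Z\cup Y$.

(3) Here $e_2\in Y\cap A=Y\cap A'$. By Lemma 3.3, the intersection in question lies in $K\cap A$, which is empty by (S3). ∎

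The machine enters through the next proposition, which is proved in Section 4. A *frame* is a basis $(a,b,p,e)$ of $\mathbb R^4$ whose vectors have positive coordinate sums. Given a frame, put $\langle v\rangle=[v,e]$. Its *standard input* and its *target* are
$$\bar I=\bigl(\langle a\rangle,\langle b\rangle,\langle a+p\rangle,\langle b+p\rangle,\langle a+p+e\rangle,\langle p\rangle\bigr),\qquad o=4a+2b+5p+2e.$$
The target lies on the plane through $a$, $b+e$, and $p$.

**Proposition 3.8.** *From $\mathsf M$ one can compute terms $\Lambda(I)$ and $\Phi_1(I,X),\dots,\Phi_m(I,X)$ of type $4$, with each $\Phi_i$ of the form $\Lambda\wedge(\cdots)$. Here $I=(I_1,\dots,I_6)$ and $X=(X_1,\dots,X_m)$, the variable $I_6$ has type $24$, and all others have type $4$. For every frame, the following hold.*

1. *Suppose $\mathsf M$ does not halt. If the $X_i$ are convex sets containing $e$ and $\Phi_i(\bar I,X)\subseteq X_i$ for all $i$, then $o$ lies in the closure of $X_1$.*
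2. *Suppose $\mathsf M$ halts. Define terms in $I$ by $X_i^0=\Lambda$ and $X_i^{n+1}=\Phi_i(I,X^n)$. For all large $n$, the set $X_1^n(\bar I)$ lies strictly on the same side as $e$ of the plane through $a,b+e,p$.*

We now assemble the system. For each facet $S$ of $\Gamma_{S_0}$, add a variable $E_S$ of type $S$, and impose
$$N_{S_0}\subseteq\bigcup_S E_S.\tag{1}$$
Let $E=\bigwedge_SE_S$. Put $Q=E$ in Cases I and II, and $Q=\operatorname{tr}_2(E)$ in Case III. Thus $Q$ always has type $2$. Next put
$$R=\operatorname{step}_3(Q),\qquad R'=\operatorname{step}_3(R),\qquad Q'=\operatorname{step}_3(R'),$$
and then
$$\begin{aligned}
W&=\operatorname{step}_4(Q),& W'&=\operatorname{step}_4(Q'),\\
H&=(Q\vee P)\vee W',& H'&=(Q'\vee P)\vee W,\\
L&=\operatorname{tr}_4\bigl((R\vee P)\wedge H\bigr),& L'&=\operatorname{tr}_4\bigl((R'\vee P)\wedge H'\bigr),\\
V&=\operatorname{step}_2(L),& V'&=\operatorname{step}_2(L'),\\
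J&=V\wedge H',& J'&=V'\wedge H.
\end{aligned}$$
Add variables $X_i,X_i'$ of type $4$, for $1\le i\le m$, with the conditions
$$\Phi_i(L,L',V,V',J,P,X)\subseteq X_i,\qquad \Phi_i(L',L,V',V,J',P,X')\subseteq X_i'.\tag{2}$$
Finally, add the barriers $(X_1\vee J;Q,W')$ and $(X_1'\vee J';Q',W)$. Let $\mathcal C_{\mathsf M}$ be the code of this system.

The two copies of the machine serve the following purpose. A solution determines two heights $\alpha$ and $\beta$ whose ratio we cannot prescribe. One copy handles the case $\alpha\ge\beta$, and the other handles $\beta\ge\alpha$.

### 3.4 Proof of Theorem 3.1

**The code is a good-cover code.** The types of the nodes are exactly the members of $\mathcal P$, so the code has pattern $\mathcal P$. For $S\in\mathcal P$, the set $M_S$ consists of the nodes whose types contain $S$. It therefore obeys the rules for $\wedge$ and $\vee$.

In every condition except (1), some variable on the right has a type containing the type of the left side. So $M_S$ obeys these conditions too. It obeys (1) exactly when $S\ne S_0$. Thus $M_{S_0}$ is the only missing intersection. Since $S_0$ is optional, Proposition 2.1(2) applies.

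**If $\mathsf M$ does not halt, the code is not convex.** Suppose that the system has a solution. We first find a point $q\in Q\cap[e_1,e_3,e_4]$.

In Cases I and III, the two sets $E_S$ cover $[e_1,e_3]$ and each contains an endpoint, so they meet on this segment. In Case III, Lemma 3.7(2) then puts the common point in $Q$. In Case II, the three sets $E_S$ cover $[e_1,e_3,e_4]$ and meet pairwise at its vertices. By the nerve theorem, all three meet in the triangle.

By (S3) for $Q$ and $N_{34}$, we have $q\notin[e_3,e_4]$. So $q,e_3,e_4$ are linearly independent. Lemma 3.7(1) gives points
$$r=q+\kappa\lambda e_3\in R,\qquad r'=q+\kappa'\lambda e_3\in R',\qquad q'=q+\lambda e_3\in Q',$$
$$w=q+\mu e_4\in W,\qquad w'=q'+\mu'e_4\in W',$$
where $\lambda,\mu,\mu'>0$ and $0<\kappa<\kappa'<1$. Put
$$u=(1-\kappa)q+\kappa w'=r+\kappa\mu'e_4,\qquad u'=(1-\kappa')w+\kappa'q'=r'+(1-\kappa')\mu e_4.$$
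Both points lie in $[e_1,e_3,e_4]$, so Lemma 3.7(2) gives $u\in L$ and $u'\in L'$. By Lemma 3.7(1), we may rescale the vectors $u,u'$ by positive factors so that $u+e_2\in V$ and $u'+e_2\in V'$.

Since $r'+\kappa'\mu'e_4\in[q,w']$ and $r+(1-\kappa)\mu e_4\in[w,q']$, there are real numbers $\alpha,\beta$ with
$$u'+\alpha e_4\in[q,w']\subseteq H,\qquad u+\beta e_4\in[w,q']\subseteq H'.$$
The rest of the argument is symmetric in primed and unprimed objects, so assume $\alpha\ge\beta$. By Lemma 3.7(3),
$$(X_1\vee J)\cap[q,w',e_2]=\emptyset.\tag{3}$$

The set $V$ contains $u+e_2$ and $e_4$, while $H'$ contains $u+\beta e_4$, $e_2$, and $e_4$. Hence $u+e_2+\gamma e_4\in J$ for all $\gamma\ge\max(\beta,0)$. As $u+e_2\in[q,w',e_2]$, equation (3) forces $\beta>0$. Therefore $\alpha>0$ and $u+e_2+\alpha e_4\in J$.

For small $\delta>0$, consider the frame
$$(a,b,p,e)=(u-\delta e_4,\ u'-\delta e_4,\ e_2,\ \alpha e_4).$$
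By openness, the six sets of its standard input lie in $L,L',V,V',J,P$, respectively. By (2), monotonicity, and Proposition 3.8(1), its target $o$ lies in the closure of $X_1$. Since $X_1$ is convex and open and contains $e_4$, it contains
$$o+6\delta e_4=4u+2(u'+\alpha e_4)+5e_2.$$
This point lies in $[q,w',e_2]$, contradicting (3). By Lemma 3.6, the code is not convex.

**If $\mathsf M$ halts, the code is convex.** We assign compact *model values*, marked by bars, and check (S3) for them. We then choose open sets near them that form a solution.

*Step 1: the model values.* Let $\theta=1$ in Case II and $\theta=0$ otherwise. Put
$$q=e_1+e_3+\theta e_4,\qquad r=q+e_3,\qquad r'=q+2e_3,\qquad q'=q+3e_3,$$
$$w=q+3e_4,\qquad w'=q'+3e_4,\qquad u=r+e_4,\qquad u'=r'+e_4,$$
$$D=[q,q',e_2,e_4],\qquad \Sigma=[u,u',u+e_2,u'+e_2,e_4]\subseteq D.$$
Let $\bar N_S=[e_j:j\in S]$ and $\bar E_S=\operatorname{conv}(\bar N_S\cup\{q\})$. These values satisfy (1). The value $\bar E$ is $[q,e_2]$ in Cases I and II, and $[q,e_2,e_4]$ in Case III. Treat the gadgets in order, as follows.

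- In a step with $\bar F=[f,e_i]$, let $f^+=f+3e_4$ if $j=4$, and $f^+=f+e_j$ otherwise. Put $\bar B=[f,f^+,e_i]$ and $\bar B'=[f^+,e_i,e_j]$. The conditions hold, and the output is $[f^+,e_i]$.
- In a trace with $\bar F=[f,e_2,e_4]$ and $f\in[e_1,e_3,e_i]$, put $\bar Z=[f,e_i]$, $\bar Y=D$, $\bar A=[e_1,e_i]$, and $\bar A'=[e_3,e_i]$.
- In a barrier, put $\bar Y=D$, $\bar A=\bar F$, and $\bar A'=\bar F'$.

Each of $Q,R,R',Q',W,W'$ then has as its value the segment from the corresponding lower-case point to $e_2$. Also $\bar H=[q,w',e_2,e_4]$ and $\bar H'=[w,q',e_2,e_4]$. Observe that
$$3u=2q+w',\quad 3(u'+e_4)=q+2w',\quad 3u'=w+2q',\quad 3(u+e_4)=2w+q'.$$
Thus the plane $x_3=2x_1$, which contains $\bar R\vee\bar P$, meets $\bar H$ in $[u,e_2,e_4]$ and $\bar H'$ in $[u+e_4,e_2,e_4]$. It follows that
$$\bar L=[u,e_4],\qquad \bar V=[u+e_2,e_4],\qquad \bar J=[u+e_2+e_4,e_4].$$
The plane $x_3=3x_1$ gives the same formulas with primes. So the two inputs in (2) are the standard inputs of the frames $(u,u',e_2,e_4)$ and $(u',u,e_2,e_4)$.

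Fix a large $n$ as in Proposition 3.8(2). From now on, give $X_i$ and $X_i'$ the values of the term $X_i^n$ on their respective inputs. For arbitrary inputs we have $X_i^1\subseteq\Lambda=X_i^0$, and hence $X_i^{n+1}\subseteq X_i^n$ by monotonicity. So (2) holds however the other variables are chosen, and every node becomes a term in those other variables.

By the choice of $n$, the set $\bar X_1\vee\bar J$ lies strictly on one side of the plane through $u,u'+e_4,e_2$. This is the plane through $q,w',e_2$. The corresponding statement holds for the second barrier.

*Step 2: the model values satisfy (S3).* Color $e_1$ with $1$ and $e_3$ with $3$. In Case II, also color the interior of $[e_1,e_3]$ with $1$. Color the remaining points of $\Sigma\cup[e_1,e_4]\cup[e_3,e_4]$ with $4$, and all other points with $2$. It suffices to show that the model value of each node contains only colors belonging to its type. This property is preserved by $\wedge$, so we need to check only variables and joins.

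First, the set
$$\Theta=[e_1,e_2,e_3,q]\cup[q,w,e_2]\cup[q',w',e_2]$$
has no point of color $4$. Its first piece satisfies $x_4\le\theta\min(x_1,x_3)$, which fails at every point of color $4$. Its other pieces omit $e_4$ and lie in the planes $x_3=x_1$ and $x_3=4x_1$. The only point of color $4$ in those planes is $e_4$, because $0<2x_1\le x_3\le3x_1$ on $\Sigma\setminus\{e_4\}$.

Second, $D$ has no point of color $1$ or $3$. Also, $\operatorname{conv}(\bar N_S\cup\{q\})$ contains color $1$ only if $1\in S$, and color $3$ only if $3\in S$.

The claim now follows from this list, which covers all variables and joins.

- Those of type $S\in\{1,3,13,14,34\}$ have value $\bar N_S$.
- Those of type $2$ have values in $D\cap\Theta$.
- Those of type $4$ have values in $\Sigma$, and those of type $24$ have values in $D$. For nodes coming from (2), this follows by induction on terms. Indeed, a join of type $4$ has both operands of type $4$, and a meet of type $4$ there has at least one.
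- Those of any other type $S$ have $2\in S$ and values in $\operatorname{conv}(\bar N_S\cup\{q\})$. This set lies in $\Theta$ when $4\notin S$.

By Lemma 3.5, applied with the empty open set, there is an $\varepsilon>0$ such that (S3) holds whenever each variable lies in the $\varepsilon$-neighborhood of its model value.

*Step 3: choosing open sets.* Group the variables other than $X_i,X_i'$ into blocks: first the $N_S$, then the $E_S$, then one block per gadget in order of construction. Each condition introduced with a block either involves only that block, or has a term in earlier variables on its left and variables of the block on its right.

We claim that, for every $\varepsilon>0$, each block has convex open values that lie in the $\varepsilon$-neighborhoods of its model values, satisfy (S1), and satisfy the block's conditions when earlier variables take their model values.

- For the first two blocks and for steps, take the $\varepsilon$-neighborhoods themselves.
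- For a trace, take $Z=\bar Z^\varepsilon$ and write $\{i,i'\}=\{2,4\}$. The compact set $(\bar F\setminus Z)\cup\{e_{i'}\}$ lies in $D\cap\{x_{i'}>0\}$. Apply Lemma 3.4 to it, with $(v,f,f')=(e_i,e_1,e_3)$. Then $\bar F\subseteq Z\cup Y$ and $Y\cap A=Y\cap A'\subseteq Z$.
- For a barrier, apply Lemma 3.4 to $\bar K$, which contains $e_4$. Take $v=e_2$ and $(f,f')=(q,w')$ or $(q',w)$. Step 1 supplies the hypothesis.

Now choose the blocks from last to first. After a block is chosen, Lemma 3.5 shows that its conditions hold whenever all earlier variables lie in sufficiently small neighborhoods of their model values. Decrease $\varepsilon$ accordingly and continue. The result satisfies (S1)–(S3), so the code is convex by Lemma 3.6. ∎

## 4 Simulating a machine with hulls and intersections

Here we prove Proposition 3.8. Fix a frame, and give $I$ its standard value. None of the terms we construct depends on the frame.

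### 4.1 Constructing rational points

Call a point $v$ *constructible* if $\langle v\rangle$ is the value of a term of type $4$ in $I$. The next lemma is a ruler construction in the tradition of Möbius and von Staudt, restricted to segments. Rationality refers to the basis $a,b,p,e$.

**Lemma 4.1.** *Every rational interior point of $\Omega=[a+p,\ b+p,\ a+b+p,\ a+p+e]$ is constructible, by a term that can be computed from the point.*

*Proof.* If segments $[v_1,v_2]$ and $[v_3,v_4]$ in $[a,b,p]$ meet in a single point $v$, then
$$\langle v\rangle=(\langle v_1\rangle\vee\langle v_2\rangle)\wedge(\langle v_3\rangle\vee\langle v_4\rangle).$$
So $v$ is constructible if $v_1,v_2,v_3$ are constructible and $v_4$ is either constructible or equal to $p$.

Put $c(k,l)=k(a+p)+l(b+p)$. The segment $[c(k,l),a]$ meets $[a+p,b]$ only at $v=c(k,l)+la$. The segment $[v,p]$ meets $[a+p,b+p]$ only at $c(k+l,l)$. By symmetry we can also pass from $c(k,l)$ to $c(k,k+l)$. Start from $c(0,1)$. The Euclidean algorithm shows that all rational points of $[a+p,b+p]$ are constructible.

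A rational point $z=ya+y'b+sp$ in the relative interior of $[a+p,b+p,a+b+p]$ satisfies $\max(y,y')<s<y+y'$. It is the only common point of $[c(s-y',y'),a]$ and $[c(y,s-y),b]$, so it is constructible.

Finally, a rational interior point of $\Omega$ has the form $v=z+\lambda(a+p+e)$, with $z$ as above and $\lambda>0$ rational. The point $z+\lambda(a+p)$ is constructible by the preceding paragraph, and
$$\langle v\rangle=(\langle z\rangle\vee\langle a+p+e\rangle)\wedge\langle z+\lambda(a+p)\rangle.\qquad∎$$

The target $o=(a+p)+(b+p)+(a+b+p)+2(a+p+e)$ is interior to $\Omega$. For a rational $\eta>0$, let $(x,s,t)$ denote the point
$$o+\eta\bigl((2x-1)(b-a)+s\,p+(t-\tfrac12)e\bigr).$$
These are projective coordinates, and they preserve convexity on the pyramid $[a,b,a+p,b+p,e]$ with its apex $e$ removed. The point $e$ is at infinity in the positive $t$-direction, and $\langle v\rangle$ is the upward vertical ray from $v$. We omit $e$ when describing sets in these coordinates. The target is $(\frac12,0,\frac12)$, and the plane through $a,b+e,p$ has the equation
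$$t=2x-\tfrac12.\tag{4}$$

Below we use finitely many rational points $(x,s,t)$, whose coordinates do not depend on $\eta$. Choose $\eta$ so small that all of them are interior to $\Omega$. By Lemma 4.1, their rays are then available as terms of type $4$.

### 4.2 Constructing Minkowski averages

Put $\Lambda=\langle(0,0,0)\rangle\vee\langle(1,0,0)\rangle$. We identify its value with the strip $[0,1]\times[0,\infty)$ in the $(x,t)$-plane. A subset of the strip is *admissible* if it is nonempty, convex, and closed under increasing $t$.

**Lemma 4.2.** *Let $T,T'$ be diagonal $2\times2$ matrices with rational diagonal entries in $(0,1)$. There is a term in $X$, $X'$, and rational rays whose value, for all admissible $X$ and $X'$, is $\frac12(TX+T'X')$.*

*Proof.* Let $T=\operatorname{diag}(\alpha,\gamma)$ and $\sigma\in\{-1,1\}$. Use homogeneous coordinates $(1,x,s,t)$, with $e$ represented by $(0,0,0,1)$. Put
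$$f_0=(1,0,0,0),\quad f_1=(1,1,0,0),\quad g_0=\gamma^{-1}(1,0,\sigma,0),\quad g_1=\gamma^{-1}(1,\alpha,\sigma,0).$$
Since $\gamma<1$, the vectors $g_0-f_0$ and $g_1-f_1$ have positive first coordinate, so they represent rational points. Define
$$\begin{aligned}
Y_1&=(X\vee\langle g_0-f_0\rangle)\wedge(\langle g_0\rangle\vee\langle f_1\rangle),\\
Y_2&=(Y_1\vee\langle g_1-f_1\rangle)\wedge(\langle g_0\rangle\vee\langle g_1\rangle).
\end{aligned}$$

The point $(x,t)\in X$ is the vector $(1-x)f_0+xf_1+te$. The vectors $f_0,g_0,f_1,e$ are independent. So adding $\lambda(g_0-f_0)$ moves this point into the span of $g_0,f_1,e$ exactly when $\lambda=1-x$. Hence $Y_1$ consists of the points $(1-x)g_0+xf_1+te$ with $(x,t)\in X$.

The vectors $g_0,f_1,g_1,e$ are independent too. In the same way, $Y_2$ consists of the points $(1-x)g_0+xg_1+te$, which have coordinates $(\alpha x,\sigma,\gamma t)$.

Thus $Y_2$ is a copy of $TX$ in the plane $s=\sigma$. Construct $TX$ in the plane $s=-1$ and $T'X'$ in the plane $s=1$. Their join meets $\Lambda$ in $\frac12(TX+T'X')$. ∎

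Taking $T'=T$ and $X'=X$ also gives a term for $TX$.

### 4.3 Proof of Proposition 3.8

Following Minsky's prime-power encoding [14], represent counter values $(k,l)$ by $\xi=2^{-k}3^{-l}$. Let $\Xi$ be the set of these numbers. Number the states so that the initial configuration is state $1$ with $\xi=1$.

A *transition* $(i,G,\mu,j)$ takes state $i$ with value $\xi\in G$ to state $j$ with value $\mu\xi$. Incrementing the first counter is a transition $(i,\Xi,\frac12,j)$. Testing it is a pair of transitions
$$(i,\{3^{-l}:l\ge0\},1,j)\quad\text{and}\quad(i,\tfrac12\Xi,2,j').$$
For the second counter, exchange $2$ and $3$. Halting states have no transitions.

Each of the five sets $G$ that can occur is generated from its largest element $g_G$ by repeated multiplication by members of a set $m_G\subseteq\{\frac12,\frac13\}$. Moreover, $G\cup\{0\}$ is compact.

Put
$$\pi(\xi)=(\xi,\xi^2),\qquad \Pi=\{(x,t):t\ge x^2\},\qquad T_\mu=\operatorname{diag}(\mu,\mu^2),\qquad O=\langle(0,0)\rangle.$$
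Then $T_\mu\pi(\xi)=\pi(\mu\xi)$ and $T_\mu\Pi=\Pi$, and every $\pi(\xi)$ is an extreme point of $\Pi$.

Take a variable $X_i$ for each state and a variable $X_G$ for each $G$. Write $\tilde X=X\wedge\Lambda$ for each of these variables. Using Lemma 4.2, define
$$\begin{aligned}
\Phi_G&=\Lambda\wedge\Bigl(O\vee\langle\pi(g_G)\rangle\vee\bigvee_{\mu\in m_G}T_\mu\tilde X_G\Bigr),\\
\Phi_i&=\Lambda\wedge\Bigl(O\vee\bigvee_{(i,G,\mu,j)}\tfrac12\bigl(\tfrac{19}{20}\tilde X_G+\tfrac1{10}T_{1/\mu}\tilde X_j\bigr)\Bigr).
\end{aligned}$$
The last join runs over the transitions leaving state $i$. Since $\mu\ge\frac13$, all matrices supplied to Lemma 4.2 have diagonal entries in $(0,\frac{19}{20}]$. The coefficients are chosen so that
$$\tfrac12\pi(\xi)=\tfrac12\Bigl(\tfrac{19}{20}\pi(\xi)+\tfrac1{10}T_{1/\mu}\bigl(\tfrac12\pi(\mu\xi)\bigr)\Bigr).\tag{5}$$
The target is $o=\frac12\pi(1)$.

*Part 1.* Suppose that $\Phi(\bar I,X)\subseteq X$ and that $\mathsf M$ has the infinite run $(i_n,\xi_n)_{n\ge0}$. Each $\tilde X$ contains $O$ and is admissible. By induction on the number of multiplications, $\pi(G)\subseteq\tilde X_G$.

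Let $d_n$ be the distance in the $(x,t)$-plane from $\frac12\pi(\xi_n)$ to $\tilde X_{i_n}$. Since this set contains the origin, $d_n\le1$. Applying (5) to the transition taken at time $n$ gives $d_n\le\frac12d_{n+1}$. Hence $d_0\le2^{-n}$ for all $n$. So $o$ lies in the closure of $X_1$.

*Part 2.* Including the point $e$, the sets $X^n=X^n(\bar I)$ are compact and decrease with $n$. By Lemma 3.5, their intersections $X^\infty$ satisfy $\Phi(\bar I,X^\infty)=X^\infty$.

Define closed admissible sets
$$X_G^*=\operatorname{conv}\pi(G\cup\{0\})+O,\qquad X_i^*=\Lambda\cap\tfrac12\Pi.$$
The formulas for $\Phi$ give $\Phi(\bar I,X^*)\subseteq X^*$. Let $\mathbb B$ be the closed unit disk. Since $\Lambda\subseteq O+\mathbb B$, induction and the bound on the matrices give, in each component,
$$X^n\subseteq X^*+(19/20)^n\,\mathbb B.$$
Therefore $X^\infty\subseteq X^*$.

Suppose that $\frac12\pi(\xi)\in X_i^\infty$ for some $\xi\in\Xi$. All sets joined in $\Phi_i(\bar I,X^\infty)$ lie in $\frac12\Pi$, and $\frac12\pi(\xi)$ is extreme there. So it belongs to one of those sets, and it is not in $O$. Thus there are a transition $(i,G,\mu,j)$ and points $y\in X_G^\infty$ and $z\in X_j^\infty$ with
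$$\pi(\xi)=\tfrac{19}{20}\,y+\tfrac1{20}\,T_{1/\mu}(2z).$$
Both $y$ and $T_{1/\mu}(2z)$ lie in $\Pi$, so both equal $\pi(\xi)$. From $\pi(\xi)\in X_G^*$, extremality gives $\xi\in G$. The transition therefore applies to $(i,\xi)$, and $z=\frac12\pi(\mu\xi)$ lies in $X_j^\infty$.

If $o\in X_1^\infty$, repeating this argument produces an infinite run. So if $\mathsf M$ halts, then $o\notin X_1^\infty$. The set $\frac12\Pi=\{t\ge2x^2\}$ lies above the line (4) and touches it only at $o$. Hence $X_1^\infty$ lies in the open half-space containing $e$. By compactness, so does $X_1^n$ for all large $n$. ∎

## 5 When the known obstructions suffice

### 5.1 Codes with a tame pattern

Together with Theorem 3.1, the next result answers Question 1.2. It extends the cases settled in [1, Theorem 3.1].

**Theorem 5.1.** *A code with four maximal codewords and a tame pattern is convex if and only if it has no local obstructions.*

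*Proof.* One direction is Proposition 2.1(1). For the other, let $\mathcal C$ have no local obstructions. If its pattern $\mathcal P$ has no optional member, Proposition 2.1(3) applies. So assume that $\mathcal P$ has an optional member, and hence at most four pairs. By Proposition 2.1(4), it suffices to realize a subcode containing all four maximal codewords.

Say that $j$ is *dominated* by $k\ne j$ if every member of $\mathcal P$ properly containing $\{j\}$ contains $k$.

*Case 1: some index is dominated.* Say that $4$ is dominated by $k$, and put $\rho=M_4\cap M_k$. The neurons of $M_4\setminus\rho$ then lie in no other maximal codeword. Let $\Delta'$ be the complex generated by $M_1,M_2,M_3$, and let $\mathcal C'=\mathcal C\cap\Delta'$. Compare the links of a nonempty face $\sigma\in\Delta'$ in $\Delta'$ and in $\Delta(\mathcal C)$.

- If $\sigma\not\subseteq\rho$, they are equal.
- If $\sigma\subsetneq\rho$, the second is obtained from the first by attaching the simplex $M_4\setminus\sigma$ along its nonempty face $\rho\setminus\sigma$. They are homotopy equivalent.
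- If $\sigma=\rho$, the second is disconnected.

It follows that $\rho\in\mathcal C$ and that $\mathcal C'$ has no local obstructions. By Proposition 2.1(5), $\mathcal C'$ has a convex realization $(U_i)$ in some $\mathbb R^d$.

We add $M_4$ using the cap construction of [4]. Choose $x\in\bigcap_{i\in M_k}U_i$. Intersect the sets $U_i\times\mathbb R$ with an open ball $B$ centered at $(x,0)$, large enough that all codewords of $\mathcal C'$ still occur at height zero. For a suitable $h>0$, the cap $B\cap\{x_{d+1}\ge h\}$ has nonempty interior and lies in the region of $M_k$.

Remove this cap from every set whose index is not in $\rho$. Then assign one open ball inside the cap to all neurons of $M_4\setminus\rho$. The resulting convex open sets realize $\mathcal C'\cup\{M_4\}$.

*Case 2: no index is dominated.* Consider the graph on $[4]$ whose edges are the pairs in $\mathcal P$. An isolated vertex would lie in at most one triple of $\mathcal P$, since two triples meet in a pair, and so it would be dominated. If $j$ is a leaf with neighbor $k$, then $[4]\setminus\{k\}\in\mathcal P$, since otherwise $k$ would dominate $j$. With at most four edges, these are the remaining possibilities.

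- **Two disjoint edges, or a path.** There are non-adjacent leaves $j,m$ with distinct neighbors $k,l$. The triples $[4]\setminus\{k\}$ and $[4]\setminus\{l\}$ meet in $jm\notin\mathcal P$, which is impossible.
- **A star, or a triangle with a pendant edge.** Let $j$ be a leaf, $k$ its neighbor, and $l,m$ the other vertices. Then $jlm\in\mathcal P$, which excludes $jkl$ and $jkm$. The triple $jlm$ contains at most one pair of $\mathcal P$, and $klm$, if present, contains three. So no triple is optional. If $1234\in\mathcal P$, then $\Gamma_{1234}$ contains the cycle $j,k,l$, whose edge $jk$ lies in no triangle. So there is no optional member, contrary to assumption.
- **A four-cycle.** Label its edges $12,23,34,14$. At most one of $123,134$ and at most one of $124,234$ is present. After relabeling, the triples are among $123,124$. The edge $34$ then lies in no triangle, so $1234$ is absent or non-optional. Either way, $M_{1234}\in\mathcal C$.

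It remains to realize the last case. In an open disk, take open sectors of angle $10^\circ$ centered at the directions $80^\circ,120^\circ,200^\circ,0^\circ$, and number them $1,2,3,4$. Consider a neuron that lies in exactly the maximal codewords indexed by $S$. If $S=1234$, assign it the whole disk. Otherwise assign it the smallest open sector containing the sectors numbered by $S$. This sector has angle at most $170^\circ$, so it is convex.

Sector $j$ has codeword $M_j$. The gaps have codewords $M_{12},M_{23},M_{34},M_{14}$, and the center has codeword $M_{1234}$. All of these lie in $\mathcal C$. ∎

### 5.2 Non-convex codes without wheels

Write $U_\sigma=\bigcap_{i\in\sigma}U_i$. Following [15, Definition 3.1] and [1, Definition 2.14], a tuple $(\sigma_1,\sigma_2,\sigma_3,\tau)$ of sets of neurons is a *wheel* of $\mathcal C$ if every realization by open sets satisfies the following.

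- **W(i)** The pairwise intersections of $U_{\sigma_1},U_{\sigma_2},U_{\sigma_3}$ all equal their triple intersection, which is nonempty.
- **W(ii)** This triple intersection misses $U_\tau$.
- **W(iii)** If $U_\tau$ and the three sets $U_{\sigma_j}\cap U_\tau$ are convex, then some segment from $U_{\sigma_1}\cap U_\tau$ to $U_{\sigma_3}\cap U_\tau$ meets $U_{\sigma_2}\cap U_\tau$.

Let $\mathcal P_0=\{1,2,3,4,12,23,14,24,34,123\}$, the smallest pattern in Case I.

**Proposition 5.2.** *If $\mathcal C$ has pattern $\mathcal P_0$, has no local obstructions, and contains $M_{14}\cup M_{34}$, then $\mathcal C$ has no wheel.*

*Proof.* Suppose that $(\sigma_1,\sigma_2,\sigma_3,\tau)$ is a wheel. By W(i) and W(ii), $\tau\ne\emptyset$. The codewords containing $\tau$, together with $\emptyset$, form a code with at most three maximal codewords. Its nonempty intersections of maximal codewords have the same links as in $\Delta(\mathcal C)$, so it has no local obstructions. By Proposition 2.1(5), it has a convex realization, which we may take to be bounded.

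Extend this to an open realization of $\mathcal C$ by adding a separate distant ball for each remaining codeword. The hypothesis of W(iii) holds in this realization. Hence each $\sigma_j\cup\tau$ is a face of $\Delta(\mathcal C)$.

By W(i) and W(ii), no maximal codeword contains two of the four faces
$$\sigma_1\cup\tau,\qquad \sigma_2\cup\tau,\qquad \sigma_3\cup\tau,\qquad \sigma_1\cup\sigma_2\cup\sigma_3.$$
In particular, the $\sigma_j$ are nonempty, and $\tau$ lies in three maximal codewords, necessarily $M_1,M_2,M_3$. We no longer need W(iii), so we may reorder the $\sigma_j$ to have $\sigma_j\subseteq M_{j4}$.

The codeword $M_{14}\cup M_{34}$ contains $\sigma_1\cup\sigma_3$. It is disjoint from $M_{24}$, so it does not contain $\sigma_2$. This contradicts W(i). ∎

**Corollary 5.3.** *Convexity is undecidable for codes with four maximal codewords, no local obstructions, and no wheels. In particular, Jeffs's conjecture is false.*

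*Proof.* Apply Theorem 3.1 with $\mathcal P=\mathcal P_0$. The set $M_{14}\cup M_{34}$ consists of the nodes of types $14$ and $34$. None of these is the left side of a condition or an operand of a join, and no meet has two of them as operands. So this subset of $M_4$ is a codeword, and Proposition 5.2 applies. ∎

**Example 5.4.** Add the codeword $35$ to the code of [1, Example 2.19]. The result is
$$\{\mathbf{123},\mathbf{1246},\mathbf{145},\mathbf{356},12,14,35,3,5,6,\emptyset\}.$$
This code satisfies the hypotheses of Proposition 5.2, so it has neither local obstructions nor wheels.

Suppose it had a convex realization. A segment from the region of $123$ to the region of $145$ lies in $U_1\subseteq U_2\cup U_4$, so it meets $U_2\cap U_4\subseteq U_6$. Since $U_6\cap U_3=U_6\cap U_5\ne\emptyset$, Lemma 3.3 puts the meeting point in $U_3$. But no codeword contains $136$. So the code is not convex.

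## 6 Discussion

For each pattern of four maximal codewords, either local obstructions decide open convexity or no algorithm does. Example 5.4 alone could be accommodated by weakening W(i). Corollary 3.2 shows that no algorithmically checkable extension of wheels covers all cases.

Two questions remain. First, is there a similar dichotomy for realizations by closed convex sets? Our proof uses openness in Lemma 3.3 and in Proposition 2.1(4), so it does not address this case. Second, the codes $\mathcal C_{\mathsf M}$ have many neurons of types $4$ and $24$. Is convexity decidable when only neurons of a single type may be numerous?
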